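# How Many Visits Does Causal Mediation Analysis Need? Sharp Limits for Sparse and Irregular Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification theorems for longitudinal mediation express direct and indirect effects through the law of entire trajectories, whereas a sparse study records only $K$ noisy values of each. We determine what those values reveal. For $\beta$-Hölder mediator paths, $0<\beta\le1$, and outcomes that are Lipschitz in the path, the effects are identified up to a worst-case error of exact order $K^{-\beta}$. With $N$ units and $\beta<1$, the minimax estimation error is of exact order
$$K^{-\beta}+\left[\frac{\log\{2+(\log N)^{1+2\beta}/K\}}{\log N}\right]^{\beta},$$
uniformly in $N$ and $K$. For $\beta=1$ the same holds up to a power of $\log\log N$ in the second term. For a mediator with $R$ functional principal components, we characterize point identification without a parametric model for the scores, the outcome or the errors. Polynomial and trigonometric eigenfunctions require exactly $K\ge(R+1)/2$ visits, while two visits suffice for generic eigenfunctions of any finite rank.

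## 1. Introduction

A mediation analysis divides the effect of a treatment $Z$ on an outcome $Y$ into a part carried by a mediator $M$ and a remainder. Robins and Greenland (1992) and Pearl (2001) defined these parts through potential outcomes. Imai, Keele and Yamamoto (2010) identified them under sequential ignorability.

Lindquist (2012) allowed the mediator to be a densely observed function. Zeng et al. (2021) treated sparse and irregular data as noisy readings of smooth latent processes, and their Theorem 1 gives a mediation formula for those processes. Related formulas appear in Le Bourdonnec, Valeri and Proust-Lima (2024) and Xu, Zhu and Coffman (2024). Each formula involves the law of the latent path and the regression of the outcome on that path, and these papers link both to the data through parametric working models. In a different setting, Yadav et al. (2026) obtain approximate identification with latent factor mediators as the number of surrogates grows.

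With boundedly many visits, individual paths cannot be reconstructed, however many units are sampled. A formula for latent paths therefore leaves open whether the recorded data identify the effects.

In this paper we settle that question in two settings. Theorem 1 (Section 3) concerns smoothness classes of the kind assumed by Zeng et al. It gives the exact order of the largest identified set, together with the minimax rate as a joint function of $N$ and $K$. Theorem 2 (Section 4) concerns mediators with finitely many principal components and characterizes point identification. We also show that the increment form of sequential ignorability in Zeng et al. must be strengthened (Section 2).

Our arguments draw on several earlier ideas. Polynomial approximation with unbiased estimation, paired with moment-matching lower bounds, goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Three regimes of our rate have counterparts in distribution estimation:

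- $1/K$ for a population of binomial parameters (Tian, Kong and Valiant, 2017);
- $\log\log N/\log N$ for scalar Gaussian mixtures (Wu and Yang, 2020);
- $(\log N)^{-\beta}$ for fully observed Hölder curves (Singh and Póczos, 2018).

The sufficiency half of Theorem 2 builds on the sharp Cramér–Wold theorem (Cuesta-Albertos, Fraiman and Ransford, 2007). Its closest precedents are the polynomial support conditions for random coefficient models in Gaillac and Gautier (2021) and, for short panels, Botosaru and Powell (2026). Those results concern coefficients of observed regressors. Here the basis is unknown, a nonlinear outcome regression must also be recovered, and the converse must match the joint law of all mediator and outcome readings.

## 2. Motivating Example: Two Gaps Between Formula and Data

The baboon study of Zeng et al. (2021) asks whether adult social bonds transmit the effect of early adversity to stress hormones. It includes 192 animals, each observed between 3 and 113 times, and its mediator model retains three principal components. Two gaps separate such data from the causal effects.

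The first gap is causal. Assumption 2 of that paper requires short increments of the potential mediator and outcome to be independent given the mediator history. Read literally, this is insufficient even if all paths are observed.

**Example.** Let $Z$ be a fair coin, let $V\sim\mathcal N(0,1)$ be independent of $Z$, and put $M^t(z)=z+V$ for all $t$. Consider the two specifications
$$Y^t(z,m)=tV\qquad\text{and}\qquad Y^t(z,m)=\int_0^t\{m(s)-z\}\,ds .$$
Treatment is randomized, and the increment condition holds because all mediator increments vanish. The paths are Lipschitz, and the outcomes are Lipschitz in $m$ for the $L^2$ norm. Both specifications give $M^t=Z+V$ and $Y^t=tV$. Yet their indirect effects at time $t$ are $0$ and $t$.

We therefore use ignorability for the whole path, as Xu, Zhu and Coffman (2024) do. The second gap, between whole paths and a few noisy readings, occupies the rest of the paper.

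## 3. Causal Mediation Framework

### 3.1. Setup and Causal Estimands

We observe $N$ independent and identically distributed units over the time span $[0,1]$ and suppress the unit index. A unit has baseline covariates $X$, a binary treatment $Z$, and potential mediator paths $M(0),M(1)\in C[0,1]$, with values $M^t(z)$. Its potential outcomes are
$$Y^t(z,m)=F(t,z,m,X,U).$$
Here $U$ is unobserved, and $F$ is measurable and depends on $m$ only through its restriction to $[0,t]$. Write $M=M(Z)$ and $Y^t=Y^t(Z,M)$.

The data on a unit are $X$, $Z$, visit times $t_1,\dots,t_K$ (not sorted), and
$$M_j=M^{t_j}+\varepsilon_j,\qquad Y_j=Y^{t_j}+\nu_j,\qquad j=1,\dots,K.$$
Throughout, $K\ge2$. With $\theta^t(z,z')=E\,Y^t(z,M(z'))$, the average causal mediation effect and the average natural direct effect are
$$\tau^t_{\rm ACME}(z)=\theta^t(z,1)-\theta^t(z,0),\qquad \tau^t_{\rm ANDE}(z)=\theta^t(1,z)-\theta^t(0,z).$$
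The total effect is $\tau^t_{\rm ACME}(z)+\tau^t_{\rm ANDE}(1-z)$.

### 3.2. Identification assumptions

Let $P_z(\cdot\mid x)$ be the law of $M(z)$ given $X=x$, and let $\mu_z^t(m,x)=E\{Y^t(z,m)\mid X=x\}$.

**Assumption 1 (Ignorability).** $\{U,M(0),M(1)\}\perp\!\!\!\perp Z\mid X$, and $0<P(Z=1\mid X)<1$.

**Assumption 2 (Sequential ignorability and overlap).** $U\perp\!\!\!\perp M(z)\mid X$ for $z=0,1$, and the laws $P_0(\cdot\mid X)$ and $P_1(\cdot\mid X)$ have the same support.

By conditional independence and Fubini's theorem,
$$E(Y^t\mid Z=z,X,M)=\mu_z^t(M,X),\qquad \theta^t(z,z')=E\int\mu_z^t(m,X)\,P_{z'}(dm\mid X).\tag{3.1}$$
This yields the formula of Zeng et al. The next assumption connects its ingredients to the data.

**Assumption 3 (Irregular visits).** Given $(Z,X)$, the vector of visit times, the pair $(M,U)$ and the $2K$ errors are mutually independent. The vector of times has conditional support $[0,1]^K$. The errors have conditional mean zero, and the $\varepsilon_j$ share one conditional law.

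### 3.3. Identification and estimation from $K$ visits

For $0<\beta\le1$, define
$$H_\beta=\{m:\ \|m\|_\infty\le1,\ |m(s)-m(s')|\le|s-s'|^\beta\},\qquad \|m\|_s=\|m\|_{L^2[0,s]}+|m(s)|.$$
Let $\mathcal P_\beta$ be the class of models without covariates that satisfy Assumptions 1–3 and the following conditions.

1. $P(Z=1)=1/2$, and the visit times are independent and uniform. The errors are normal with unknown variances $\sigma_m^2,\sigma_y^2\le1$.
2. The mediator paths lie in $H_\beta$, and $1/2\le dP_1/dP_0\le2$.
3. $|Y^s(z,m)|\le1$, and for all $m,m'\in H_\beta$ and $s,s'\in[0,1]$,
$$|\mu_z^s(m)-\mu_z^s(m')|\le\|m-m'\|_s,\qquad |\mu_z^s(m)-\mu_z^{s'}(m)|\le|s-s'|^\beta .$$

The outcome may depend nonlinearly on both the history and the current value of the mediator. For $\beta=1$, these are the Lipschitz conditions of Zeng et al., extended to concurrent effects and supplemented by boundedness, overlap and regularity in time.

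Fix $t\in(0,1]$, and let $\tau$ be any of the four effects $\tau^t_{\rm ACME}(z)$, $\tau^t_{\rm ANDE}(z)$. Define the width of the largest identified set and the minimax risk by
$$\mathcal W_K=\sup\{|\tau(P)-\tau(P')|:\ P,P'\in\mathcal P_\beta\text{ give the same law of the data}\},$$
$$\mathcal R_{N,K}=\inf_{\hat\tau}\sup_{P\in\mathcal P_\beta}E_P|\hat\tau-\tau(P)|.$$

**Theorem 1.** *Let $K\ge2$ and $N\ge16$, and put $L=\log N$ and $\ell=\log(2+L^{1+2\beta}/K)$. The following hold with constants depending only on $\beta$ and $t$.*

*(a) For $0<\beta\le1$, $\ \mathcal W_K\asymp K^{-\beta}$.*

*(b) For $0<\beta<1$, $\ \mathcal R_{N,K}\asymp K^{-\beta}+(\ell/L)^\beta$.*

*(c) For $\beta=1$, $\ c\,(K^{-1}+\ell/L)\le\mathcal R_{N,K}\le C\{K^{-1}+(\log L)^3/L\}$.*

The proof is in Appendices A.1 and A.2. The upper bound in (a) extends to arbitrary baseline covariates if the conditions hold within each stratum. One applies it stratum by stratum and integrates, since the treatment probability plays no role in identification.

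For Lipschitz paths, no fixed number of visits guarantees point identification, and the worst-case ambiguity is of order $1/K$. This is much smaller than the error $K^{-1/3}$ incurred in smoothing a single noisy curve. It is attained in finite samples once $K\le L/(\log L)^3$.

For $\beta<1$, part (b) exhibits three regimes:

| Visits per unit | Minimax rate | Limiting factor |
|---|---|---|
| $K\le L/\log L$ | $K^{-\beta}$ | lack of identification |
| $L/\log L\le K\le L^{1+2\beta}$ | $(\ell/L)^\beta$ | measurement error |
| $K\ge L^{1+2\beta}$ | $L^{-\beta}$ | size of the path space |

The lower bound in the last row holds even when the paths are observed completely and without error.

## 4. Point identification via functional principal component analysis

We now drop conditions 1–3. Let $\mathcal P$ consist of all models satisfying Assumptions 1–3 for which $\mu_z^t(m,x)$ is continuous in $(t,m)$ and, for some $c,C>0$,
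$$Ee^{c\|M(z)\|_\infty}<\infty,\qquad E\{|Y^t(z,m)|\mid X\}\le C(1+\|m\|_\infty)^C .$$
An effect is *identified* at $P\in\mathcal P$ if every model in $\mathcal P$ with the same law of the data gives it the same value.

Suppose the mediator covariance in a stratum of $(Z,X)$ has finite rank $R$, with eigenfunctions $\psi=(\psi_1,\dots,\psi_R)$. Define
$$S_K(t)=\{u_1\psi(t)+u_2\psi(s_2)+\dots+u_K\psi(s_K):\ u_j\in\mathbb R,\ s_j\in[0,1]\}\subset\mathbb R^R .$$
These are the combinations of principal scores that can be read together with the outcome at time $t$. Call $t$ *$K$-determining* if no nonzero polynomial on $\mathbb R^R$ vanishes on $S_K(t)$. This property depends only on the span of the functions $\psi_r$.

**Theorem 2.** *(a) Let $P\in\mathcal P$. Suppose that in almost every stratum of $(Z,X)$ the mediator covariance has finite rank and $t$ lies in the closure of the set of $K$-determining times. Then the total, direct and indirect effects at time $t$ are identified at $P$.*

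*(b) Conversely, let $\psi$ be a continuous orthonormal system that is linearly independent on $[0,t_0]$. Suppose an open interval $I\subset(t_0,1)$ contains no $K$-determining time. Then two models in $\mathcal P$, both with Gaussian mediators having eigenfunctions $\psi$ in each arm, give the same law of the data but different direct and indirect effects at some $t\in I$.*

In (a), the rank and eigenfunctions are unknown and may vary between strata, and competing models may have infinite rank. The proof shows that the covariance is itself identified, so the hypothesis is a property of the observed law.

**Corollary 1.** *Let $\psi_1,\dots,\psi_R$ be continuous and linearly independent.*

*(i) Suppose $\psi$ is continuously differentiable on some open interval and linearly independent on each of its subintervals. If $R\le2K-1$, every $t$ with $\psi(t)\ne0$ is $K$-determining.*

*(ii) If the $\psi_r$ are polynomial splines, or trigonometric polynomials with a common period, and $R\ge2K$, then no time is $K$-determining.*

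*(iii) Let $\phi_r(s)=e^{\alpha_rs}$, with $\alpha_1,\dots,\alpha_R$ linearly independent over $\mathbb Q$. For all but countably many $\lambda\in\mathbb R$, every time is $2$-determining for $\psi+\lambda\phi$.*

*In particular, for polynomial or trigonometric eigenfunctions, the effect curves are identified in every model of $\mathcal P$ with those eigenfunctions if and only if $R\le 2K-1$.*

The proofs are in Appendices A.3 and A.4. The count $2K-1$ arises because one visit must fall at $t$, while each other visit contributes two dimensions, one through its reading and one through its timing.

Suppose, for instance, that a three-component spline model like that of the baboon study is exact, with components linearly independent between some pair of adjacent knots. Under our assumptions, two visits per animal then identify the effects wherever $\psi(t)\neq0$. Normal scores and a linear concurrent outcome model are not needed.

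## 5. Discussion

Smoothness alone identifies mediation effects to order $K^{-\beta}$, and it permits only logarithmic convergence in the number of units. Precise conclusions from sparse data therefore rest on further structure. Theorem 2 shows when a finite principal component expansion is enough for identification.

Several limitations remain. At $\beta=1$ the risk bounds differ by a power of $\log\log N$ when $K>L/(\log L)^3$. Our estimator searches a very large finite class and is not intended for computation. Corollary 1(iii) makes no claim of stability, since its eigenfunctions can be arbitrarily close to ones for which identification fails. We have not treated informative visit times or time-varying confounders.

## References

- Botosaru, I. and Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
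- Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.
- Gaillac, C. and Gautier, E. (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.
- Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statist. Sci.* 25.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- Le Bourdonnec, K., Valeri, L. and Proust-Lima, C. (2024). Continuous-time mediation analysis for repeatedly measured mediators and outcomes. arXiv:2403.11017.
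- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Lindquist, M. A. (2012). Functional causal mediation analysis with an application to brain connectivity. *J. Amer. Statist. Assoc.* 107.
- MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes.* North-Holland.
- Pearl, J. (2001). Direct and indirect effects. *Proc. 17th Conf. Uncertainty in Artificial Intelligence.*
- Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Singh, S. and Póczos, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
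- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Adv. Neural Inf. Process. Syst.* 30.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Xu, H., Zhu, Y. and Coffman, D. L. (2024). Gender disparities in rehospitalisations after coronary artery bypass grafting: evidence from a sparse functional causal mediation analysis of the MIMIC-IV data. arXiv:2410.22502.
- Yadav, H., Bo, S., Ghassami, A. and Mukherjee, D. (2026). Causal mediation analysis with high-dimensional surrogates. arXiv:2611.03167.
- Zak, F. L. (1993). *Tangents and Secants of Algebraic Varieties.* Amer. Math. Soc.
- Zeng, S., Rosenbaum, S., Alberts, S. C., Archie, E. A. and Li, F. (2021). Causal mediation analysis for sparse and irregular longitudinal data. *Ann. Appl. Stat.* 15. arXiv:2007.01796.

## A.1 Proof of Theorem 1: upper bounds

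Constants $c,C$ depend only on $\beta$ and $t$. It suffices to estimate $\theta=\theta^t(z,z')$ for fixed $z,z'$. Write $\sigma=\sigma_m$. Let $d=2^J$ with $J\ge1$ and $K\ge16(d+1)/t$; we choose $d$ in Step 5.

**Step 1: local averages.** For $k=0,\dots,d$, let $s_k=kt/d$ and $I_k=[kt/(d+1),(k+1)t/(d+1))$. The node $s_k$ lies in the closure of $I_k$. Put $\lambda=Kt/\{2(d+1)\}\ge8$ and $n=\lfloor\lambda/2\rfloor\asymp K/d$. Call a unit *complete* if each $I_k$ contains at least $n$ of its visits, and let $\alpha$ be the known probability of this event.

If the number of visits were Poisson with mean $K/2$, the cell counts would be independent Poisson($\lambda$) variables. By Chebyshev's inequality, each would be at least $n$ with probability at least $1/2$. The Poisson total exceeds $K$ with probability at most $e^{-K/6}$. Since extra visits preserve completeness,
$$\alpha\ge2^{-d-1}-e^{-K/6}\ge2^{-d-2}.$$

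For a complete unit, average the $n$ mediator readings with the smallest labels in each cell. This gives a vector
$$\bar M=x+\sigma g/\sqrt n\in\mathbb R^{d+1}.$$
Here $x_k$ is the corresponding average of path values, so $|x_k-M^{s_k}|\le d^{-\beta}$. The vector $g$ is standard normal and independent of the paths, times and outcome readings. Let $Y^*$ be the outcome reading with the smallest label in $I_d$, and let $s^*$ be its time. Then $|s^*-t|\le1/d$.

**Step 2: polynomial approximation.** The piecewise linear interpolant of the points $(s_k,x_k)$ is within $2d^{-\beta}$ of $M$ on $[0,t]$. Write it in the Faber–Schauder basis as $\sum_kc_k(x)e_k$, as follows.

- The nodes $k=0,d$ have level $j(k)=0$. For them $c_k=x_k$, with $e_0(s)=1-s/t$ and $e_d(s)=s/t$.
- An odd multiple $k$ of $h=2^{J-j}$, $1\le j\le J$, has level $j(k)=j$. For it $c_k=x_k-(x_{k-h}+x_{k+h})/2$, and $e_k$ is the tent of height one on $[s_{k-h},s_{k+h}]$.

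At level $j$ we have $|c_k(x)|\le a_j:=3\cdot2^{-j\beta}$. Choose degrees
$$q_j=\lceil2^{\gamma(J-j)}\rceil\ \text{ with }\gamma=(1+\beta)/2\quad(\beta<1),\qquad q_j=J2^{J-j}\quad(\beta=1).$$
In both cases $\sum_{j=0}^Ja_j/q_j\le Cd^{-\beta}$ and $\sum_{i\ge j}q_i\le Cq_j$.

For each $q\ge1$, Jackson's kernel provides an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $q$ and has second moment at most $C/q^2$ (DeVore and Lorentz, 1993, Chapter 7). Let $\Theta_k$ be independent with these densities for $q=q_{j(k)}$. On the box $\{|c_k|\le a_{j(k)}\text{ for all }k\}$, put
$$c_k'=a_{j(k)}\cos\{\arccos(c_k/a_{j(k)})+\Theta_k\}.$$
For $f:C[0,t]\to[-1,1]$ that is 1-Lipschitz in $\|\cdot\|_t$, define $p_f=E_\Theta f(\sum_kc_k'e_k)$.

In each angle $\arccos(c_k/a_{j(k)})$, the function $p_f$ is an even trigonometric polynomial of degree at most $q_{j(k)}$. It is therefore an algebraic polynomial of degree at most $q_{j(k)}$ in $c_k$, bounded by one on the box. We regard it as a polynomial in $x$.

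Tents of one level $j\ge1$ have disjoint interiors and vanish at $t$, and level $0$ has only two terms. Hence $E\|\sum_{j(k)=j}(c_k'-c_k)e_k\|_t\le Ca_j/q_j$ for every $j$. Summing over levels gives
$$|p_f(x)-f(M)|\le Cd^{-\beta}.\tag{A.1}$$

The set $H_\beta$ has a $d^{-\beta}$-net of size at most $e^{Cd}$ in the uniform norm (Kolmogorov and Tikhomirov, 1959). Group the functionals $f$ above by their values on this net, rounded to multiples of $d^{-\beta}$, and keep one from each group. The resulting family $\mathcal F$ satisfies $\log(2|\mathcal F|)\le e^{Cd}$. The functional $\mu_z^t$ has a 1-Lipschitz extension to $C[0,t]$ bounded by one, so some member of $\mathcal F$ is within $Cd^{-\beta}$ of it on $H_\beta$.

**Step 3: removing the noise.** Following Stefanski (1989), for a real polynomial $p$ define
$$p^{[v]}(w)=E_G\,p(w+ivG/\sqrt n),\qquad G\sim\mathcal N(0,I_{d+1}).$$
This is a real polynomial in $(v,w)$. Rotation invariance gives $E(g_k+iG_k)^r=0$ for $r\ge1$, and therefore
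$$E_g\,p^{[\sigma]}(\bar M)=p(x).\tag{A.2}$$

By Bernstein's growth inequality, a polynomial of degree at most $q$ bounded by one on $[-1,1]$ has modulus at most $(1+2|y|)^q$ at $y\in\mathbb C$. Apply this to each coordinate $c_k/a_{j(k)}$ in turn, using $a_j\ge3d^{-\beta}$. Node $k$ enters its own coefficient and at most two coefficients of each finer level. So, for all $f\in\mathcal F$ and complex $|v|\le2$,
$$|p_f(\bar M+ivG/\sqrt n)|\le B:=\prod_{k=0}^d(3+2d^\beta/\sqrt n)^{q_{j(k)}}\,(1+|g_k|+|G_k|)^{Cq_{j(k)}} .$$
Gaussian moment bounds now give
$$\log EB^4\le C\sum_{j=0}^J2^jq_j\{\log(2+d^{1+2\beta}/K)+\log(2q_j)\}\le C\Gamma,$$
where
$$\Gamma=d\log(2+d^{1+2\beta}/K)\quad(\beta<1),\qquad\Gamma=d\log^3(2d)\quad(\beta=1).$$
For $\beta<1$ the last inequality uses $\gamma<1$.

**Step 4: the estimator.** Define the statistics
$$\mathcal L_f(v)=\frac2\alpha\mathbf 1\{Z=z,\text{ complete}\}\left\{(p_f^2)^{[v]}(\bar M)-2Y^*p_f^{[v]}(\bar M)\right\},$$
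$$\mathcal T_f(v)=\frac2\alpha\mathbf 1\{Z=z',\text{ complete}\}\,p_f^{[v]}(\bar M).$$
For all $f\in\mathcal F$ and $|v|\le2$, both are bounded in modulus by
$$V=\frac2\alpha\mathbf 1\{\text{complete}\}\{E_GB^2+(2|Y^*|+1)E_GB\},\qquad\text{and}\quad EV^2\le e^{C\Gamma}.$$
By Cauchy's estimate for derivatives, both are $V$-Lipschitz in $v\in[0,1]$.

Write $\mathbb P_N$ for the sample average, and let $A=\{|t_1-t_2|\le N^{-1/2}\}$. Let $\hat\sigma^2$ be the truncation to $[0,1]$ of
$$\mathbb P_N\{\mathbf 1_A(M_1-M_2)^2\}/\{2P(A)\}.$$
Before truncation, the bias is at most $N^{-\beta}$ and the variance at most $CN^{-1/2}$. Hence $E(\hat\sigma-\sigma)^2\le E|\hat\sigma^2-\sigma^2|\le CN^{-\beta/4}$. Our estimator is
$$\hat\theta=\mathbb P_N\mathcal T_{\hat f}(\hat\sigma),\qquad \hat f\in\arg\min_{f\in\mathcal F}\mathbb P_N\mathcal L_f(\hat\sigma).$$

Let $\Delta$ be the maximum over $f\in\mathcal F$ of $|\mathbb P_N\mathcal L_f(\hat\sigma)-E\mathcal L_f(\sigma)|$ and $|\mathbb P_N\mathcal T_f(\hat\sigma)-E\mathcal T_f(\sigma)|$. Symmetrization and the maximal inequality for Rademacher sums control the deviations at $v=\sigma$. The Lipschitz bound and Cauchy–Schwarz control the change from $\sigma$ to $\hat\sigma$. Together they give
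$$E\Delta\le C(EV^2)^{1/2}\left[\{\log(2|\mathcal F|)/N\}^{1/2}+N^{-\beta/8}\right]\le e^{C\Gamma}N^{-\beta/8}.\tag{A.3}$$

By (3.1) and (A.2), $E\mathcal L_f(\sigma)$ differs by a constant not depending on $f$ from
$$r(f)^2=E[\{p_f(x)-\mu_z^{s^*}(M)\}^2\mid Z=z,\text{ complete}].$$
Completeness is independent of $(Z,M)$. Thus (A.1) and condition 3 give $|r(f)-\|f-\mu_z^t\|_{L^2(P_z)}|\le Cd^{-\beta}$. Since $r(\hat f)^2\le\min_{\mathcal F}r(f)^2+2\Delta$, it follows that
$$\|\hat f-\mu_z^t\|_{L^2(P_z)}\le Cd^{-\beta}+\sqrt{2\Delta}.$$
Also $|E\mathcal T_f(\sigma)-\int f\,dP_{z'}|\le Cd^{-\beta}$ for every $f\in\mathcal F$. Using $dP_{z'}/dP_z\le2$, we conclude that
$$|\hat\theta-\theta|\le C(d^{-\beta}+\sqrt\Delta+\Delta).$$

**Step 5: choice of $d$.** Let $d$ be the largest power of two not exceeding $c\min(K,L/\ell)$ if $\beta<1$, or $c\min\{K,L/(\log L)^3\}$ if $\beta=1$. If there is no such $d\ge2$, the claimed bound exceeds a positive constant and $\hat\theta=0$ suffices.

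Otherwise, for small $c$ we have $K\ge16(d+1)/t$, $2d\le L$ and $\Gamma\le cL$. Then (A.3) gives $E\Delta\le N^{-\beta/16}$. Since $N^{-\beta/32}\le CL^{-\beta}\le Cd^{-\beta}$, we obtain $E|\hat\theta-\theta|\le Cd^{-\beta}$. This proves the upper bounds in (b) and (c).

Finally, $\mathcal W_K\le2\mathcal R_{N,K}$ for every $N$. Letting $N\to\infty$ proves the upper bound in (a). ∎

## A.2 Proof of Theorem 1: lower bounds

**Paths and models.** Let $d$ be even, and divide $[0,t/2]$ into $d$ intervals of length $b=t/(2d)$. Let $h_j$ be the tent of height $a=b^\beta/2$ on the $j$th interval. For $\omega\in\{\pm1\}^d$, put $m_\omega=\sum_j\omega_jh_j$. Then
$$|m_\omega(s)-m_\omega(s')|\le2a\min(1,|s-s'|/b)\le|s-s'|^\beta,$$
so $m_\omega\in H_\beta$. Sign vectors at Hamming distance greater than $d/10$ give paths at $L^2$ distance at least $\delta:=a\sqrt t/4\asymp d^{-\beta}$.

Take sets $A_+,A_-\subset\{\pm1\}^d$ at Hamming distance greater than $d/10$ from each other. Let $Q_\pm$ be the uniform laws on the corresponding paths, and put
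$$f(m)=\min\Big\{\delta,\ \min_{\omega\in A_+}\|m-m_\omega\|_{L^2[0,t/2]}\Big\}.$$
Define two models, indexed by a sign, with $\sigma_m=\sigma_y=1$ and
$$P_1=\tfrac12(Q_++Q_-),\quad P_0=\tfrac34Q_\pm+\tfrac14Q_\mp,\quad Y^s(1,m)=(s-t/2)_+f(m),\quad Y^s(0,m)=0.$$
Both belong to $\mathcal P_\beta$. Their values of $\theta^t(1,0)$ differ by $t\delta/4$, while $\theta^t(1,1)$ and $\theta^t(0,0)$ agree. So $\tau^t_{\rm ACME}(1)$ and $\tau^t_{\rm ANDE}(0)$ each differ by $t\delta/4$. Exchanging the arms handles the other two effects.

**Codes.** We use the Gilbert–Varshamov construction and code duality (MacWilliams and Sloane, 1977). Identify $\{\pm1\}^d$ with $\mathbb F_2^d$. A Hamming ball of radius $d/10$ has fewer than $2^{d/2}$ points, because the binary entropy of $1/10$ is less than $1/2$. Hence, for every subspace of dimension at most $d/2$, some point is farther than $d/10$ from it.

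Adjoining such points successively produces a linear code $\mathcal C$ of dimension $d/2$ and minimum distance greater than $d/10$. The same observation gives a point $v$ farther than $d/10$ from the dual code $\mathcal C^\perp$.

For the first two bounds below, take $A_+=\mathcal C^\perp$ and $A_-=v+\mathcal C^\perp$. Since $\mathcal C$ has no nonzero word of weight at most $d/10$,
$$E_{Q_\pm}\prod_{j\in S}\omega_j=0\qquad\text{whenever }1\le|S|\le d/10.\tag{A.4}$$

**The bound $K^{-\beta}$.** Take $d=10K$. Any $K$ readings involve at most $K$ signs. By (A.4), these signs are independent and uniform under both $Q_+$ and $Q_-$. The two models therefore give the same law of the data, and $2\mathcal R_{N,K}\ge\mathcal W_K\ge cK^{-\beta}$.

**The bound $(\ell/L)^\beta$ when $K\le L^{1+2\beta}$.** Condition on the visit times, and put
$$T_j=\sum_{k=1}^Kh_j(t_k)M_k,\qquad w_j=\sum_{k=1}^Kh_j(t_k)^2,\qquad\text{so that }\sum_jw_j\le Ka^2.$$
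Let $\bar Q$ be the law of the mediator readings when $\omega$ is uniform on $\{\pm1\}^d$. Relative to $\bar Q$, the readings under a fixed $\omega$ have density $\prod_j(1+\omega_j\tanh T_j)$. Under $\bar Q$ the $T_j$ are independent and symmetric, and
$$E\tanh^2T_j\le\min(1,w_j+w_j^2)\le2w_j.$$
Expand the product and use orthogonality and (A.4). The $\chi^2$ divergence from $\bar Q$ of the law of the readings under $Q_\pm$ is then at most
$$\sum_{|S|>d/10}\prod_{j\in S}2w_j\le\sum_{r>d/10}\frac{(2Ka^2)^r}{r!}\le\sum_{r>d/10}\rho^r,\qquad\rho=\frac{14K}{d^{1+2\beta}}.$$

Let $d$ be the smallest even integer at least $C_1L/\ell$, so that $d\le CL/\ell$. In the present range, $\ell>1$ and $L^{1+2\beta}/K\ge e^\ell/3$. For a large constant $C_1\ge80$ we therefore have
$$\rho\le42\ell^3e^{-\ell}/C_1\le e^{-\ell/2}/2.$$
Both divergences are thus at most $2N^{-C_1/20}\le2N^{-4}$, for all visit times.

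The two models differ only in the mediator readings of control units. Their $N$-sample laws are consequently within total variation distance $N\cdot\sqrt2N^{-2}\le1/2$. Le Cam's two-point inequality gives $\mathcal R_{N,K}\ge cd^{-\beta}\ge c(\ell/L)^\beta$.

**The bound $(\ell/L)^\beta$ when $K>L^{1+2\beta}$.** Now $\ell\asymp1$, and we use a random-sign mixture in the manner of Robins and Ritov (1997). Let $d\asymp L$ be the smallest even integer with $2^{d/2-1}\ge N^2$. Divide $\mathcal C$ into $2^{d/2-1}$ pairs. Independently for each pair, use a fair coin to place one member in $A_+$ and the other in $A_-$. The effects in each of the two models do not depend on the coins.

In either model and either arm, the pair containing a unit's path is uniformly distributed and independent of the coins. With probability at least $1/2$, all $N$ units fall in different pairs. On that event, after averaging over the coins, the units are conditionally independent given their arms and pairs. A control path is uniform on its pair and has outcome zero, and a treated unit has the same law in both models.

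The two mixtures are therefore within total variation distance $1/2$, even when whole paths are observed. Le Cam's inequality gives $\mathcal R_{N,K}\ge cL^{-\beta}$. ∎

## A.3 Proof of Theorem 2

**Part (a).** Take two models in $\mathcal P$ with the same law of the data, and call a quantity *common* if it is the same in both. The law of $(Z,X)$ is common. Work within a stratum $(z,x)$ outside a null set, write $\mu^s=\mu_z^s(\cdot,x)$, and let $\varphi$ be the characteristic function of $\varepsilon_1$.

For $e\in\{0,1\}$, the conditional mean of $Y_1^e\exp(i\sum_ju_jM_j)$ given visit times $(s_1,\dots,s_K)$ is
$$\Phi_e=E\Big[\{\mu^{s_1}(M)\}^e\exp\Big(i\sum_ju_jM^{s_j}\Big)\Big]\prod_j\varphi(u_j).$$
By dominated convergence this is continuous in the times. The times have full support, so $\Phi_e$ is common at every argument.

We remove the errors by Kotlarski's (1967) argument. Take $s_1=s_2$ and $u_j=0$ for $j>2$. Then $\Phi_0=g(u_1+u_2)\varphi(u_1)\varphi(u_2)$, where $g$ is the characteristic function of $M^{s_1}$. Because $\varphi'(0)=0$,
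$$\frac{g'(u_1)}{g(u_1)}=\frac{\partial_{u_2}\Phi_0}{\Phi_0}\Big|_{u_2=0}$$
for small $u_1$. Thus $g$, and then $\varphi$, are common near zero. Dividing $\Phi_e$ by $\prod_j\varphi(u_j)$ and differentiating at $u=0$ shows that
$$E[\{\mu^{s_1}(M)\}^e\,p(M^{s_1},\dots,M^{s_K})]\quad\text{is common for every polynomial }p.\tag{A.5}$$

In particular, the mean function $\bar m$ and the covariance are common. In both models we therefore have $M=\bar m+\langle\xi,\psi\rangle$ almost surely, where $\xi=\int(M-\bar m)\psi$ has an exponential moment.

Let $s$ be $K$-determining. For each $D\ge0$, the polynomial
$$w\mapsto E[\{\mu^s(M)\}^e\langle w,\xi\rangle^D]$$
is common on $S_K(s)$ by (A.5), and hence on all of $\mathbb R^R$. So the signed measures $A\mapsto E[\{\mu^s(M)\}^e\mathbf 1\{\xi\in A\}]$ have common moments. Their Fourier transforms are analytic in a strip around $\mathbb R^R$, so the measures themselves are common.

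The case $e=0$ shows that $P_z(\cdot\mid x)$ is common. The case $e=1$ shows that $\mu^s$ is common almost everywhere, and by continuity on the whole support. Letting $s\to t$ along determining times gives the same for $\mu^t$. By Assumption 2 this support is also that of $P_{z'}(\cdot\mid x)$, so (3.1) shows that $\theta^t(z,z')$ is common.

**Part (b).** We first choose vanishing polynomials that vary continuously with time. Each $S_K(s)$ is a cone. So for $s\in I$, some nonzero homogeneous polynomial of positive degree vanishes on it. In degree $D$, the vanishing polynomials form the kernel of the quadratic form
$$p\mapsto\int_{[-1,1]^K\times[0,1]^{K-1}}p\Big\{u_1\psi(s)+\sum_{j\ge2}u_j\psi(s_j)\Big\}^2\,du\,ds_2\cdots ds_K,$$
which is continuous in $s$.

By Baire's theorem, for some $D\geq1$ this form is singular throughout a subinterval of $I$. On a smaller subinterval its rank is constant, so the orthogonal projection onto its kernel is continuous. Projecting a fixed polynomial and multiplying by a cutoff gives
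$$p_s(w)=\sum_{|\kappa|=D}b_\kappa(s)w^\kappa,\qquad p_s=0\text{ on }S_K(s)\text{ for every }s.$$
Here $b:[0,1]\to\mathbb R^r$ is continuous, $r$ is the number of monomials, $b$ vanishes outside $I$, and $b(t)\ne0$ for some $t\in I$. Choose $v\in\mathbb R^R$ with $p_t(v)\ne0$.

Take no covariates, a fair coin $Z$, independent uniform visit times and normal errors. Let $M(z)=\langle\xi(z),\psi\rangle$, with $\xi(1)\sim\mathcal N(0,I_R)$ and $\xi(0)\sim\mathcal N(v,I_R)$. Fix a nonzero, nonnegative, smooth function $\chi$ of compact support on $\mathbb R^R$. Let $\gamma_\kappa$ be $\partial^\kappa\chi$ divided by the standard normal density, and put $g_s=\langle b(s),\gamma\rangle$. The vector function $\gamma$ is bounded and smooth. Integration by parts gives, for $w\in\mathbb C^R$,
$$E\big[g_s\{\xi(1)\}e^{w^\top\xi(1)}\big]=(-1)^Dp_s(w)\int\chi(y)e^{w^\top y}\,dy.$$
Taking $w=0$ gives $Eg_t\{\xi(1)\}=0$, and taking $w=v$ gives $Eg_t\{\xi(0)\}\ne0$. Taking $w\in i\,\mathrm{span}\{\psi(s_1),\dots,\psi(s_K)\}\subset iS_K(s_j)$ gives, for any times $s_1,\dots,s_K$,
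$$E[g_{s_j}\{\xi(1)\}\mid M^{s_1}(1),\dots,M^{s_K}(1)]=0,\qquad j=1,\dots,K.\tag{A.6}$$

It remains to construct the outcomes. Let $\hat\xi(m)$ be the least-squares coefficient vector of $m$ on $\psi$ over $[0,t_0]$, so that $\hat\xi\{M(z)\}=\xi(z)$. Let $U=(V,U_0)$ be independent of everything above, with $V$ uniform on the unit sphere of $\mathbb R^r$ and $U_0$ an independent uniform variable on $[0,1]$. For $|\eta|\le1/\sup|\gamma|$, set
$$V_m=V\ \text{ if }\ U_0\le\tfrac12\big[1+\eta\langle\gamma\{\hat\xi(m)\},V\rangle\big],\qquad V_m=-V\ \text{ otherwise}.$$
Then $V_m$ has density $1+\eta\langle\gamma\{\hat\xi(m)\},\cdot\rangle$ relative to the uniform law.

Put $Y^s(1,m)=\langle b(s),V_m\rangle$ and $Y^s(0,m)=0$. These depend only on the past of $m$, because $b$ vanishes on $[0,t_0]$. We have $\mu_1^s(m)=\eta g_s\{\hat\xi(m)\}/r$, so the model lies in $\mathcal P$. Moreover $\theta^t(1,1)=\theta^t(0,0)=0$, while $\theta^t(1,0)$ is a nonzero multiple of $\eta$.

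Finally, fix visit times $s_1,\dots,s_K$. Let $A(y)$ be a bounded function of $(\langle b(s_j),y\rangle)_{j\le K}$, and let $A'$ be a bounded function of $(M^{s_j}(1))_{j\le K}$. Then
$$E\{A(V_{M(1)})A'\}=EA(V)\,EA'+\eta\,\big\langle E\{A(V)V\},\,E[A'\gamma\{\xi(1)\}]\big\rangle.$$
Reflection across the span of $b(s_1),\dots,b(s_K)$ preserves both $A$ and the law of $V$. So $E\{A(V)V\}$ lies in that span, and the last term vanishes by (A.6). The law of the data therefore does not depend on $\eta$, although $\tau^t_{\rm ACME}(1)$ and $\tau^t_{\rm ANDE}(0)$ do. ∎

## A.4 Proof of Corollary 1

**(i)** This is a real differentiable version of the classical fact that secant varieties of curves have the expected dimension (see Zak, 1993).

Let $E\subset\mathbb R^R$ be a subspace of codimension at least two. Apply to $\psi$ two independent linear forms vanishing on $E$. The two resulting functions are not proportional on any subinterval of the given interval, so their Wronskian is nonzero at some point $s$. Then $\psi(s)$ and $\psi'(s)$ are independent modulo $E$. If instead $E$ has codimension one, some $\psi(s)$ in that interval lies outside $E$.

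Start from $E=\mathrm{span}\{\psi(t)\}$ and repeat this step. Since $R\le2K-1$, we obtain $s_2,\dots,s_K$ such that $\psi(t)$ and the vectors $\psi(s_j),\psi'(s_j)$ span $\mathbb R^R$. The map defining $S_K(t)$ then has surjective derivative at $u=(1,\dots,1)$ and these times. So $S_K(t)$ contains an open set, and no nonzero polynomial vanishes on it.

**(ii)** Fix $t$, and confine each $s_j$ to one polynomial piece. The $R$ coordinates of the map defining $S_K(t)$ are then polynomials in $2K-1<R$ variables, so they satisfy a nonzero polynomial relation. The product of these relations over the finitely many choices of pieces vanishes on $S_K(t)$. For trigonometric polynomials, the half-angle substitution makes the coordinates rational functions of $2K-1$ variables, and the same argument applies.

**(iii)** For each $D\ge1$, consider the Gram determinant in $L^2[0,1]$ of the monomials $(\psi+\lambda\phi)^\kappa$, $|\kappa|=D$. It is a polynomial in $\lambda$. Its top coefficient is the Gram determinant of the exponentials $e^{\langle\kappa,\alpha\rangle s}$, which is positive because their exponents are distinct. (Gaillac and Gautier, 2021, use exponentials in the same way.)

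Outside a countable set of $\lambda$, all these determinants are nonzero. No nonzero homogeneous polynomial then vanishes on the curve $\psi+\lambda\phi$. Every $S_2(t)$ is a cone containing this curve, so every $t$ is $2$-determining.

For the last assertion, polynomial and trigonometric eigenfunctions are analytic. They are therefore linearly independent on every interval and have finitely many common zeros. Part (i) with Theorem 2(a) gives identification when $R\le2K-1$. Part (ii) with Theorem 2(b) gives its failure when $R\ge2K$. ∎
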